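# Feature Selection from Noisy Spectra: The Lasso Avoids the Peak Centers and Gains the Fast Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mass spectrometry model of Genzel and Kutyniok, each hidden signal variable is seen through the many noisy channels of a peak, and the Lasso is run on the standardized channels. We ask which channels of a peak it selects. For wide peaks, it selects the flanks. Suppose the radius of the $\ell^1$-constraint is $r>1$ times the $\ell^1$-norm of the target. Throughout an explicit window of values $r$, the weight concentrates on channels with signal-to-noise ratio $1/(r^2-1)$, even if noise-free channels are available. In the same window, the hidden signal is recovered at the fast rate $\sqrt{s\log(d)/m}$, under an unknown non-linearity and an unknown dictionary. For independent factors, we determine the exact constant and the sharp threshold for false selections. Earlier guarantees for this estimator have order $m^{-1/4}$. We show that this slow order is real both for the prediction error and for the same Lasso applied to the noise-free factors.

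**Key words.** Feature selection, hidden factors, Lasso, mass spectrometry data, non-linear observations, redundant features, standardization.

## 1. Introduction

### 1.1 Motivation: Which Channels of a Peak Are Selected?

Genzel and Kutyniok [1] study labels $y_i=f(\langle \mathbf s_i,z_0\rangle)$, $i=1,\dots,m$, that depend on hidden Gaussian factors $\mathbf s_i\in\mathbb R^p$, such as protein concentrations. One observes only the spectra
$$x_i=D^\top \mathbf s_i+N^\top \mathbf n_i\in\mathbb R^d .$$
The rows of the unknown dictionary $D$ are peaks, and the diagonal matrix $N$ describes baseline noise. After standardizing every channel, one solves
$$\min_{\beta\in\mathbb R^d}\ \sum_{i=1}^m (y_i-\langle x_i,\beta\rangle)^2\quad\text{subject to }\|\beta\|_1\le R. \tag{$P_R$}$$
A minimizer $\hat\beta$ is judged in the *signal domain*, by comparing $D\hat\beta$ with a multiple of $z_0$. For $s$-sparse $z_0$ and $R\approx\sqrt s$, the error bound in [1, Cor. 3.3] is $(s\log(d)/m)^{1/4}$ plus a noise floor.

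A practitioner sees $\hat\beta$ rather than $D\hat\beta$, so the position of its non-zero entries matters. The informal discussion in [1, Sec. 3.2] places them near the peak centers, where noise is negligible. This raises three questions.

- **(Q1)** *Where on a peak does the Lasso put its weight?*
- **(Q2)** *What is the true error of $D\hat\beta$?*
- **(Q3)** *Would the same program do better if the baseline noise were absent?*

### 1.2 Key Concepts: Lucky Channels and the Surplus Radius

We begin with a heuristic. A standardized channel has the form $a\cdot\text{factor}+b\cdot\text{noise}$ with $a^2+b^2=1$. From the center of a tall peak to its tail, $(a,b)$ runs through a quarter circle.

If the factor has inner product $\theta$ with the normalized residual, then channel $j$ has inner product $a_j\theta+b_jg_j$, where $g_j$ is roughly standard Gaussian. The Lasso uses about $\sqrt{m/s}$ channels per peak. On a peak with $w$ channels, about that many are *lucky*, meaning that
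$$g_j\approx\gamma:=\sqrt{2\log\big(w\sqrt{s/m}\big)} .$$
The maximum of $a\theta+b\gamma$ over the quarter circle is attained at $a/b=\theta/\gamma$, which is on the flank.

Representing a signal through channels of weight $a$ inflates its $\ell^1$-norm by $1/a$. A radius that is too large by a factor $r$ should therefore give $a=1/r$ and $\theta=\gamma/\sqrt{r^2-1}$. The surplus is spent on moving down the correct peaks. In the signal domain, the constraint then acts like a penalty of size $\theta\asymp\sqrt{\log d}$, which is the order needed for the fast rate.

### 1.3 A First Look at the Main Result

Let $f=\operatorname{sign}$ and $\mathbf s_i\sim\mathcal N(0,I_p)$, and let $z_0$ have $s$ non-zero entries $\pm s^{-1/2}$. Suppose the spectrum contains $p$ disjoint windows $|j-c_k|\le W\log d$. Before standardization, channel $j$ in window $k$ equals
$$H_k\,e^{-(j-c_k)^2/W^2}\,\mathbf s_{i,k}+\mathbf n_{i,j},\qquad \mathbf n_{i,j}\sim\mathcal N(0,1). \tag{1.1}$$
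All other channels are pure noise. The heights satisfy $\min_kH_k\to\infty$ and $\max_kH_k\le d^{O(1)}$.

**Theorem 1.1.** *Let $d\to\infty$ with $s\log(d)/m\to0$ and $W\sqrt{s/m}=d^{\alpha+o(1)}$, where $\alpha>1-2/\pi$. With probability tending to one, every minimizer $\hat\beta$ of $(P_R)$ with $R=\sqrt s$ has the following properties.*

1. *It is supported in the windows of the $s$ relevant peaks.*
2. *All but a vanishing fraction of its $\ell^1$-mass lies on channels with signal-to-noise ratio $2/(\pi-2)+o(1)\approx1.75$.*
3. *Its error satisfies*
$$\big\|D\hat\beta-\sqrt{2/\pi}\,z_0\big\|_2^2=\Big(\frac{4\alpha}{\pi}+o(1)\Big)\frac{s\log d}{m}.$$

The radius is the one proposed in [1]. The ratio in part 2 is the same for all peak heights, although the ratio at the peak centers tends to infinity.

### 1.4 Contributions and Related Work

Theorem 2.1 answers (Q1), and Theorems 2.2 and 2.3 answer (Q2). Proposition 3.2 answers (Q3): removing the noise can worsen the error from $m^{-1/2+o(1)}$ to $m^{-1/4+o(1)}$.

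The closest results are [1], its sequel on the mismatch principle [2], and Hirshberg's analysis of least squares with errors in variables [3]. They control the signal part and the noise part of the error together, and give fourth-root rates for an oversized $\ell^1$-ball. By Proposition 3.2, the noise part really is that large. Localizing the mean width in such a joint bound therefore cannot give our rate.

Chatterjee [4, Thm. 2.1] proved that an oversized radius forces the slow rate for well-conditioned fixed designs. Proposition 3.2(2) is a random-design counterpart of his result, included for comparison. Recent sharp error formulas [5, 6] concern the coefficients of the observed features.

Faletto and Bien [7] show that the Lasso chooses at random between two equally good low-noise proxies. Our proxies are many and unequal, and the Lasso systematically passes over the best ones. Kelner et al. [8] exhibit a different effect of covariate scaling in latent variable models. The methods of [9, 10] first cluster the features or estimate the factor model, and we do not claim to improve on such two-step procedures. Columns of pure noise are used to absorb residuals in [11, 12], whereas in Theorem 1.1 no such column is selected. To our knowledge, neither the location law nor the resulting window of fast rates has been observed before.

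Several ingredients are borrowed. The extended signal domain comes from [1], the treatment of $f$ as noise from Plan and Vershynin [13], and the primal-dual witness from Wainwright [14]. That an $\ell^1$-budget fits noise through the largest of many Gaussian correlations is also central to [4] and [15].

### 1.5 Outline and Notation

Section 2 states the general results, Section 3 applies them, and Section 4 lists what remains open. Section 5 contains the proofs.

All limits refer to $d\to\infty$, and $L:=\log d$. "With high probability" means with probability tending to one. Constants $c,C>0$ do not depend on $d$. We write $\|\cdot\|$ for the Euclidean norm, $e_k$ for unit vectors, and $\beta_J$ for $\beta$ with its entries outside $J$ set to zero. The matrices $X$, $S$, $G$ have rows $x_i$, $\mathbf s_i$, $\mathbf n_i$ and columns $X_j$, $S_k$, $G_j$.

## 2. General Setting and Theoretical Guarantees

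### 2.1 Model Assumptions

The function $f$ and the constants $c_0,\bar a,\alpha$ below are fixed. Everything else may depend on $d$.

**(M1) Observations.** The $\mathbf s_i\sim\mathcal N(0,\Sigma)$ are independent, and $\Sigma\succeq c_0I_p$ has unit diagonal. We observe $y_i=f(\langle\mathbf s_i,z_0\rangle)$ with $\|\sqrt\Sigma z_0\|=1$. The function $f$ may be random, drawn independently for each sample. For $Z\sim\mathcal N(0,1)$,
$$\mu:=\mathbb E[f(Z)Z]\ne0,\qquad \rho^2:=\mathbb E[(f(Z)-\mu Z)^2]\in(0,\infty),\qquad \eta^2:=\mathbb E[(f(Z)-\mu Z)^2Z^2]<\infty .$$
The support $T$ of $z_0$ has size $s$, and $\|z_0\|_1\ge c_0\sqrt s$.

**(M2) Data.** We have $x_{i,j}=\langle D_j,\mathbf s_i\rangle+b_j\mathbf n_{i,j}$, with $b_j\ge0$ and independent standard Gaussian noise. Thus $N=\operatorname{diag}(b_j)$. Every channel has variance one. There are disjoint sets $J_k$, $k\in T$, such that $D_j=a_je_k$ with $a_j\ge0$ for $j\in J_k$. Outside $J:=\bigcup_{k\in T}J_k$, the columns $D_j$ vanish on $T$.

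**(M3) Flanks.** Let $w:=|J|/s$. There is $\bar a\in(0,1]$ such that, for all fixed $0<a'<a''<\bar a$,
$$\min_{k\in T}\#\{j\in J_k: a'\le a_j\le a''\}\ge w\,d^{-o(1)} .$$

**(M4) Scaling.** We have $sL/m\to0$ and $w\sqrt{s/m}=d^{\alpha+o(1)}$ with $\alpha\in(0,1]$. Moreover,
$$r_0:=1/\bar a\ <\ r_*:=(1-\alpha)^{-1/2}\in(1,\infty].$$

For $j\in J$ we have $a_j^2+b_j^2=1$, and the signal-to-noise ratio is $a_j^2/b_j^2$. No particular peak shape is required, and irrelevant peaks may overlap each other arbitrarily. For tall peaks, $r_0=1$ and the last condition is automatic.

The target is $z^*:=\mu z_0$. Put $\ell:=\|z^*\|_1$. By (M1), $\|z^*\|=O(1)$ and $\ell\asymp\sqrt s$. For $r>1$, define
$$\gamma:=\sqrt{2\alpha L},\qquad \theta_r:=\frac{\gamma}{\sqrt{r^2-1}},\qquad \lambda_r:=r\theta_r=\sqrt{\theta_r^2+\gamma^2}.$$
Note that $\lambda_r>\sqrt{2L}$ if and only if $r<r_*$.

### 2.2 Main Results

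Assumptions (M1)–(M4) are in force from now on.

**Theorem 2.1 (Location).** *Let $Q\subset(r_0,\infty)$ be compact. With high probability, for all $r\in Q$ and all minimizers $\hat\beta$ of $(P_{r\ell})$, the number $\hat r:=\|\hat\beta_J\|_1/\ell$ satisfies*
$$\min\{r,r_*\}-o(1)\le\hat r\le r\qquad\text{and}\qquad\sum_{j\in J}|\hat\beta_j|\,(a_j-1/\hat r)^2=o(\|\hat\beta_J\|_1).$$

For $r<r_*$, almost the whole budget thus goes to channels of relevant peaks with signal-to-noise ratio $1/(r^2-1)$. Larger values of $r$ do not bring the weight back to the centers.

**Theorem 2.2 (Fast rate).** *Let $Q\subset(r_0,r_*)$ be compact. There is a constant $C$ such that, with high probability, for all $r\in Q$ and all minimizers $\hat\beta$ of $(P_{r\ell})$,*
$$\|D\hat\beta-\mu z_0\|\le C\sqrt{\frac{s\log d}{m}}\qquad\text{and}\qquad \|X^\top(y-X\hat\beta)\|_\infty=(1+o(1))\,\rho\sqrt m\,\lambda_r .$$

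The bound has no noise floor. Since it is uniform in $r$, the radius may depend on the data.

### 2.3 Refinements

**Theorem 2.3.** *Fix $r>r_0$. Each of the following holds with high probability for all minimizers $\hat\beta$ of $(P_{r\ell})$.*

1. *If $r<r_*$ and $s=d^{o(1)}$, then every $j\in J$ with $\hat\beta_j\neq0$ satisfies*
$$b_j^2\ge\alpha\,\frac{r-1}{r+1}-o(1).$$
2. *If $r<r_*$ and $\Sigma=I_p$, then $\operatorname{supp}\hat\beta\subset J$ and*
$$\|D\hat\beta-z^*\|^2\le\Big(\frac{2\alpha\rho^2}{r^2-1}+o(1)\Big)\frac{s\log d}{m}. \tag{2.1}$$
*If also $\min_{k\in T}|z_{0,k}|\ge c_0/\sqrt s$, then (2.1) is an equality, and*
$$\Big\|D\hat\beta-z^*+\frac{\rho\,\theta_r}{\sqrt m}\operatorname{sign}(z^*)\Big\|=o\big(\sqrt{sL/m}\big). \tag{2.2}$$
3. *If $r>r_*$, $\Sigma=I_p$, and at least $d^{1-o(1)}$ channels outside $J$ are pure noise, then $\operatorname{supp}\hat\beta\not\subset J$.*

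**Remark 2.4.**

(1) Append the relevant factors themselves to the data, as channels with $b_j=0$. The assumptions are unaffected, and in the setting of part 1 the Lasso selects none of them.

(2) Let $\alpha<1$. As $r\uparrow r_*$, the constant in (2.1) tends to $2(1-\alpha)\rho^2$. If $m=d^{o(1)}$ and $pw=d^{1+o(1)}$, then $(1-\alpha)\log d\sim\log p$. The limiting bound is then $2\rho^2s\log(p)/m$, the familiar value for sparse regression on $p$ visible variables.

## 3. Consequences and Applications

### 3.1 Gaussian Peaks

**Example 3.1.** Consider (1.1) with $W\ge d^{c}$ and $H\le H_k\le d^{O(1)}$ for a constant $H>0$. Let $J_k$ be the $k$-th window, so that $w=2WL+O(1)$. After standardization,
$$a_j/b_j=H_ke^{-(j-c_k)^2/W^2}.$$
For fixed $0<A'<A''<H$, this ratio lies in $[A',A'']$ exactly when
$$W\sqrt{\log(H_k/A'')}\le|j-c_k|\le W\sqrt{\log(H_k/A')} .$$
For large $d$, this range lies in the window and contains at least $cW/\sqrt L$ channels. Hence (M3) holds with $\bar a=H/\sqrt{1+H^2}$, and with $\bar a=1$ if $\min_kH_k\to\infty$.

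The level $a_j=1/r$ lies at distance $W\sqrt{\log(H_k\sqrt{r^2-1})}$ from the center. Taller peaks are therefore sampled farther out.

### 3.2 Noisy Spectra versus Clean Factors

**Proposition 3.2.** *Fix $r>r_0$ and $\delta>0$. The following hold with high probability.*

1. *Every minimizer of $(P_{r\ell})$ satisfies $\|N\hat\beta\|\ge(s/m)^{1/4}d^{-\delta}$.*
2. *Suppose $\Sigma=I_p$, $p\le d$, and $p/\sqrt{sm}=d^{\alpha'+o(1)}$ with $\alpha'>0$. Then every minimizer $\tilde z$ of $\|y-Sz\|$ subject to $\|z\|_1\le r\ell$ satisfies*
$$(s/m)^{1/4}d^{-\delta}\le\|\tilde z-z^*\|\le C(sL/m)^{1/4}.$$

The argument of [1] also bounds the distance from $N\hat\beta$ to a bounded multiple of $N\beta_0$, where $\beta_0$ is an optimal representation of $z_0$. Spreading $z_0$ evenly over the channels with $a_j\ge1/r$ shows that
$$\|N\beta_0\|\le w^{-1/2}d^{o(1)}=(s/m)^{1/4}d^{-\alpha/2+o(1)}.$$
By part 1, the exponent $1/4$ is therefore correct in the extended signal domain, where the error is the prediction error. The loss occurs in passing to the signal component.

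Part 2 describes $(P_R)$ on noise-free isolated peaks, whose standardized channels are exact copies of the factors. For instance, take $s$ fixed, $m\approx d^{1/4}$, $W\approx d^{1/2}$, and $p\approx d^{1/2}/(3L)$ in Theorem 1.1. Then $\alpha=\alpha'=3/8>1-2/\pi$. With the same labels and the same radius, the error is $m^{-1/2+o(1)}$ on noisy spectra and $m^{-1/4+o(1)}$ on clean ones.

### 3.3 The Penalized Lasso

A standard choice of penalty also selects the flanks.

**Corollary 3.3.** *Fix $\kappa>1$, and suppose $r:=(1-\alpha/\kappa^2)^{-1/2}>r_0$. With high probability, every minimizer of*
$$\tfrac12\|y-X\beta\|^2+\kappa\rho\sqrt{2m\log d}\,\|\beta\|_1$$
*has $\ell^1$-norm $(r+o(1))\ell$ and obeys the error bound of Theorem 2.2. All but a vanishing fraction of its mass lies on channels $j\in J$ with $b_j^2=\alpha/\kappa^2+o(1)$.*

## 4. Conclusion and Outlook

On wide peaks, the Lasso keeps $N\hat\beta$ small by averaging many noisy channels. Doing so absorbs a surplus in the radius and yields the fast rate in the signal domain. The practical conclusion of [1], that selected channels can be matched with relevant peaks, is confirmed by Theorem 2.3(2), but these channels should be sought on the flanks.

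Our results are asymptotic, and they leave the following cases open.

- *Overlapping relevant peaks.* The quarter circle is then replaced by a curve on a higher-dimensional sphere.
- *Other losses and distributions.* We use the square loss and Gaussian data throughout.
- *Outside the window.* We do not determine the signal-domain rate for $r\ge r_*$ or for $w\le\sqrt{m/s}\,d^{o(1)}$.

## 5. Proofs

### 5.1 Proof of Theorem 1.1

By Example 3.1, (M1)–(M4) hold with $r_0=1$. We have $\mu=\sqrt{2/\pi}$ and $\rho^2=1-2/\pi$, so $R=\sqrt s$ corresponds to $r=\sqrt{\pi/2}$. The condition $r<r_*$ is equivalent to $\alpha>1-2/\pi$. Finally, $1/(r^2-1)=2/(\pi-2)$ and $2\rho^2/(r^2-1)=4/\pi$. The claims follow from Theorems 2.1 and 2.3(2). ∎

### 5.2 Proofs of Theorem 2.1 and Theorem 2.2

Put
$$\xi:=y-Sz^*,\qquad\psi:=\xi/\|\xi\|,\qquad g:=G^\top\psi,\qquad\varepsilon:=(sL/m)^{1/4}\to0 .$$
If $\xi=0$, let $\psi$ be a fixed unit vector. Since $G$ is independent of $(S,y)$, the vector $g$ is standard Gaussian. We often use $\sqrt m\,\varepsilon^2=\sqrt{sL}$.

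The matrix $U:=[S\Sigma^{-1/2}\mid G]$ is standard Gaussian. With $v(\beta):=(\sqrt\Sigma(D\beta-z^*),N\beta)$, we have $y-X\beta=\xi-Uv(\beta)$. Hence $(P_R)$ minimizes
$$F(\beta):=\|y-X\beta\|^2-\|\xi\|^2=\|Uv(\beta)\|^2-2\|\xi\|\langle\psi,Uv(\beta)\rangle. \tag{5.1}$$

Let $\mathcal A$ consist of the following unit vectors, at most $3d$ in number:
$$(\sqrt\Sigma D_j,b_je_j)\ \ (j\le d),\qquad(\sqrt\Sigma e_k,0)\ \ (k\in T),\qquad(0,e_j)\ \ (j\in J).$$
For $v$ in their span, let $\|v\|_{\mathcal A}$ be the least $\ell^1$-norm of coefficients representing $v$.

Let $P$ be the orthogonal projection onto $E:=\operatorname{span}\{\psi,\ S_k:k\in T\}$. Set $M:=\lceil\sqrt{sm}\rceil$ if $s=d^{o(1)}$, and $M:=\lceil\sqrt{m/s}\rceil$ otherwise. In both cases $M=\sqrt{m/s}\,d^{o(1)}$ and $M^{-1/2}=o(\varepsilon)$.

**Lemma 5.1.** *There are events $\Omega_d$ of probability tending to one on which the following hold, with deterministic $o$-terms.*

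**(a)** *$\|\xi\|=(\rho+o(1))\sqrt m$, $\ \|X^\top\psi\|_\infty\le(1+o(1))\sqrt{2L}$, and $\|S_T^\top\psi\|=o(\sqrt{sL})$.*

**(b)** *For all $u,v\in\operatorname{span}\mathcal A$,*
$$\big|\|Uv\|-\sqrt m\|v\|\big|\le C\sqrt L\,\|v\|_{\mathcal A}, \tag{5.2}$$
$$|\langle Uu,Uv\rangle-m\langle u,v\rangle|\le C\sqrt{mL}\,\big(\|u\|\|v\|_{\mathcal A}+\|u\|_{\mathcal A}\|v\|\big)+CL\|u\|_{\mathcal A}\|v\|_{\mathcal A}. \tag{5.3}$$

**(c)** *For all $x$ supported in $J$, $\ \|PGx\|\le(1+o(1))\gamma\|x\|_1+o(\sqrt m\,\varepsilon)\|x\|$.*

**(d)** *For some sequence $\delta_d\to0$, the following is true. For each $k\in T$, each sign $\varsigma$, and each interval in $(0,\bar a)$ of length $\delta_d$, at least $M+1$ channels $j\in J_k$ have $a_j$ in that interval and $\varsigma g_j\ge(1-\delta_d)\gamma$.*

*Proof.* (a) The first claim is the law of large numbers. Let $v_0:=(\sqrt\Sigma z_0,0)$. The variable $\langle\xi,Uv_0\rangle$ is centered with variance $m\eta^2$, so $\zeta:=\langle\psi,Uv_0\rangle$ is bounded in probability.

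The vector $\psi$ is independent of $U(I-v_0v_0^\top)$. Thus, for a unit vector $v$, the variable $\langle\psi,Uv\rangle$ is $\langle v,v_0\rangle\zeta$ plus a centered Gaussian of variance at most one. A union bound gives the second claim. By Markov's inequality, $\|S_T^\top\psi\|^2/s$ is bounded in probability, which gives the third.

(b) We use the matrix deviation inequality [16]. For a symmetric subset $V$ of the unit ball with Gaussian mean width $\omega(V)$, with probability at least $1-2e^{-t^2}$,
$$\sup_{v\in V}\big|\|Uv\|-\sqrt m\|v\|\big|\le C(\omega(V)+t).$$
Take $V=\operatorname{conv}(\pm\mathcal A)$ and $t=\sqrt L$. Since $\omega(V)\le\sqrt{2\log(6d)}$, homogeneity gives (5.2).

With the norm $\nu(v):=\sqrt m\|v\|+\sqrt L\|v\|_{\mathcal A}$, it follows that
$$\big|\|Uv\|^2-m\|v\|^2\big|\le C\sqrt L\,\|v\|_{\mathcal A}\,\nu(v).$$
Apply this to $u/\nu(u)\pm v/\nu(v)$ and polarize. The left side of (5.3) is then at most $C\sqrt L\,(\|u\|_{\mathcal A}\nu(v)+\|v\|_{\mathcal A}\nu(u))$, as required.

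(c) For $Z\sim\mathcal N(0,1)$ and $t\ge0$, shifting the Gaussian density gives
$$\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}. \tag{5.4}$$
Put $\gamma_1:=\sqrt{2\log(|J|/\sqrt{sm})}=(1+o(1))\gamma$. Condition on $(S,y)$, and let $Y\ge0$ be the supremum of $\langle t,Gx\rangle-\gamma_1\|x\|_1$ over unit vectors $t\in E$ and $x\in\mathbb R^J$ with $\|x\|\le1$. For two such pairs,
$$\|t\otimes x-t'\otimes x'\|^2=\|x-x'\|^2+\langle x,x'\rangle\|t-t'\|^2\le\|x-x'\|^2+\|t-t'\|^2 .$$
The Sudakov–Fernique inequality [17, Thm. 2.2.3] says that, of two bounded Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum. We compare with $\langle g',t\rangle+\langle g'',x\rangle-\gamma_1\|x\|_1$, where $g',g''$ are independent standard Gaussian vectors. By (5.4), for large $d$,
$$\mathbb EY\le\sqrt{s+1}+\big(|J|e^{-\gamma_1^2/2}\big)^{1/2}\le2(sm)^{1/4}.$$
Hence $Y\le L^{1/8}(sm)^{1/4}=o(\sqrt m\,\varepsilon)$ with high probability, and homogeneity gives (c).

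(d) Fix $\delta\in(0,1)$. There is a finite family of non-degenerate compact intervals in $(0,\bar a)$ such that every interval of length $\delta$ in $(0,\bar a)$ contains one of them. For each member, each $k$, and each sign, the count in question is binomial with mean at least
$$w\,d^{-\alpha(1-\delta)^2-o(1)}=M\,d^{\alpha(2\delta-\delta^2)-o(1)} .$$
Chernoff's inequality and a union bound over $O(d)$ cases prove the claim for fixed $\delta$. Now let $\delta\to0$ sufficiently slowly. ∎

**Conventions.** The rest of this subsection is deterministic. For later use, we restrict $(P_R)$ to vectors supported in a set $\mathcal I$ with $|J\setminus\mathcal I|\le1$. Theorems 2.1 and 2.2 concern $\mathcal I=\{1,\dots,d\}$.

Fix any sequence of outcomes in $\Omega_d$, sets $\mathcal I$, radii with $R/\ell\to r>r_0$, and minimizers $\hat\beta$. It suffices to prove each claim along a subsequence of every such sequence. Indeed, a failure of uniformity over outcomes, sets, minimizers, or $r\in Q$ would produce a sequence violating the claim.

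**Step 1: Lucky representations.** Fix $r'>r_0$, and let $t\in\mathbb R^T$. By Lemma 5.1(d), for each $k$ with $t_k\neq0$ we can choose $M$ channels $j\in J_k\cap\mathcal I$ with
$$1/r'\le a_j\le1/r'+\delta_d\qquad\text{and}\qquad\operatorname{sign}(t_k)\,g_j\ge(1-\delta_d)\gamma .$$
Give these channels the coefficient $t_k/(Ma_j)$, and all others the coefficient zero. Call the resulting vector $\beta=\beta^{r'}(t)$. On the chosen channels $b_j/a_j\to\sqrt{r'^2-1}$. Hence, uniformly in $t$,
$$D\beta=t,\quad\|\beta\|_1\le r'\|t\|_1,\quad\|N\beta\|\le\frac{r'\|t\|}{\sqrt M},\quad\langle g,N\beta\rangle\ge(1-o(1))\gamma\sqrt{r'^2-1}\,\|t\|_1. \tag{5.5}$$
In particular, $\|v(\beta^{r'}(z^*))\|=o(\varepsilon)$. By (5.1) and (5.2),
$$F(\beta^{r'}(z^*))\le-2\|\xi\|\gamma\ell\sqrt{r'^2-1}+o(m\varepsilon^2). \tag{5.6}$$

**Step 2: Localization.** If $\|\beta\|_1=O(\sqrt s)$, then $\|v(\beta)\|_{\mathcal A}=O(\sqrt s)$. By Lemma 5.1(a) and (5.2),
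$$|\langle\psi,Uv(\beta)\rangle|=O(\sqrt{sL}),\qquad\|Uv(\beta)\|=\sqrt m\,\big(\|v(\beta)\|+O(\varepsilon^2)\big).$$
For $r_0<r'<r$, the vector in (5.6) is feasible, so $F(\hat\beta)\le0$ for large $d$. By (5.1), $\hat v:=v(\hat\beta)$ therefore satisfies $\|\hat v\|=O(\varepsilon)$.

For any $\beta$, put $h:=D\beta_J-z^*\in\mathbb R^T$ and $u:=v(\beta)-(0,N\beta_J)$. By (M1) and (M2),
$$u\perp(0,N\beta_J),\qquad Uu=S_Th+X\beta_{J^c},\qquad\|h\|\le\|D\beta-z^*\|\le c_0^{-1/2}\|u\|. \tag{5.7}$$
Whenever $\|\beta\|_1=O(\sqrt s)$ and $\|v(\beta)\|=O(\varepsilon)$, we have $\langle\psi,S_Th\rangle=o(\sqrt{sL})$, and so
$$F(\beta)=m\|u\|^2+m\|N\beta_J\|^2-2\|\xi\|\big(\langle g,N\beta_J\rangle+\langle\psi,X\beta_{J^c}\rangle\big)+o(m\varepsilon^2). \tag{5.8}$$
We write $\hat h,\hat u$ for the vectors belonging to $\hat\beta$.

**Step 3: Location.** Pass to a subsequence with $\|\hat\beta_J\|_1/\ell\to r_1\le r$. Put
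$$A:=\sum_{j\in J}a_j|\hat\beta_j|,\qquad B:=\sum_{j\in J}b_j|\hat\beta_j|,\qquad\chi:=\langle\psi,X\hat\beta_{J^c}\rangle.$$
Then $A\ge\|z^*+\hat h\|_1=(1+o(1))\ell$. Since the $(a_j,b_j)$ are unit vectors, $A^2+B^2\le\|\hat\beta_J\|_1^2$. Thus $r_1\ge1$, and Lemma 5.1(c) gives
$$\langle g,N\hat\beta_J\rangle\le\|PGN\hat\beta_J\|\le\gamma B+o(\sqrt{sL})\le\gamma\ell\sqrt{r_1^2-1}+o(\sqrt{sL}). \tag{5.9}$$
By Lemma 5.1(a), we also have $\chi\le\sqrt{2L}\,(r-r_1)\ell+o(\sqrt{sL})$.

Fix $\tau\in[0,1]$ such that $r(\tau):=r_1+\tau(r-r_1)>r_0$. For $r_0<r'<r(\tau)$, consider
$$\beta':=\beta^{r'}\big(z^*+(1-\tau)\hat h\big)+(1-\tau)\hat\beta_{J^c}.$$
This vector is feasible for large $d$, because $r'+(1-\tau)(r-r_1)<r$. Its $u$-component is $(1-\tau)\hat u$, and $\|N\beta'_J\|=o(\varepsilon)$. Insert (5.5) and (5.8) into $F(\hat\beta)\le F(\beta')$, and let $r'\uparrow r(\tau)$. This yields
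$$\frac{m}{2\|\xi\|}\big(\tau\|\hat u\|^2+\|N\hat\beta_J\|^2\big)+\gamma\ell\sqrt{r(\tau)^2-1}-\tau\chi\le\langle g,N\hat\beta_J\rangle+o(\sqrt{sL}). \tag{5.10}$$
Together with (5.9) and the bound on $\chi$, it follows that
$$q(r(\tau))\le q(r_1),\qquad\text{where }q(x):=\sqrt{x^2-1}-x/\sqrt\alpha .$$
We have $q'>0$ on $(1,r_*)$. If $r_1<\min\{r,r_*\}$, choosing $\tau$ with $r(\tau)=\min\{r,r_*\}$ gives a contradiction. Hence $r_1\ge\min\{r,r_*\}>r_0$.

We may now take $\tau=0$ in (5.10). All terms of (5.9) then agree up to $o(\sqrt{sL})$. Therefore $B/\ell\to\sqrt{r_1^2-1}$ and $A/\ell\to1$. With $a:=1/r_1$ and $b:=\sqrt{1-a^2}$, we obtain
$$\sum_{j\in J}|\hat\beta_j|\big((a_j-a)^2+(b_j-b)^2\big)=2\big(\|\hat\beta_J\|_1-aA-bB\big)=o(\ell).$$
This proves Theorem 2.1. ∎

**Step 4: The multiplier.** Assume from now on that $r<r_*$ or $\mathcal I\subset J$. In the first case, $r_1=r$ by Step 3. In the second case $\chi=0$, so (5.9) and (5.10) with $\tau=1$ also give $r_1=r$. In both cases $\chi=o(\sqrt{sL})$, and taking $\tau=1$ shows
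$$\|\hat v\|=o(\varepsilon),\qquad\|U\hat v\|=o(\sqrt m\,\varepsilon),\qquad\langle\psi,U\hat v\rangle=\gamma\ell\sqrt{r^2-1}+o(\sqrt{sL}). \tag{5.11}$$

Let $\hat\xi:=y-X\hat\beta=\xi-U\hat v$, so that $\|\hat\xi\|=(1+o(1))\|\xi\|$. Put $\Lambda:=\max_{j\in\mathcal I}|\langle X_j,\hat\xi\rangle|$. First-order optimality gives
$$\langle X\hat\beta,\hat\xi\rangle=\Lambda R,\qquad\hat\beta_j\langle X_j,\hat\xi\rangle=\Lambda|\hat\beta_j|\quad(j\in\mathcal I). \tag{5.12}$$
By convexity, $F(\beta)\ge F(\hat\beta)-2\Lambda(\|\beta\|_1-R)$ for every $\beta$ supported in $\mathcal I$. With (5.6) and (5.11), we get for every fixed $r'>r_0$ that
$$\Lambda\,(r'\ell-R)\ge\|\xi\|\gamma\ell\big(\sqrt{r'^2-1}-\sqrt{r^2-1}-o(1)\big).$$
Letting $r'$ approach $r$ from both sides gives
$$\Lambda=(1+o(1))\|\xi\|\lambda_r. \tag{5.13}$$
This is the second claim of Theorem 2.2.

**Step 5: Correlations with the hidden factors.** For $t\in\mathbb R^T$ and $\beta=\beta^r(t)$, we have $X\beta=S_Tt+GN\beta$. Thus
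$$\langle S_Tt,\hat\xi\rangle=\langle X\beta,\hat\xi\rangle-\|\xi\|\langle g,N\beta\rangle+\langle GN\beta,U\hat v\rangle .$$
The first term is at most $\Lambda r\|t\|_1$. The second is controlled by (5.5). For the third, we use (5.11) and the bound
$$\|GN\beta\|\le r\sqrt{m/M}\,\|t\|+C\sqrt L\,\|t\|_1,$$
which follows from (5.2). Since $r\lambda_r-\gamma\sqrt{r^2-1}=\theta_r$, we obtain, uniformly in $t$,
$$\langle S_Tt,\hat\xi\rangle\le(1+o(1))\|\xi\|\theta_r\|t\|_1+o\big(m\varepsilon/\sqrt M\big)\|t\| .$$
We always have $m\varepsilon/\sqrt M\le\sqrt{smL}$. If $s=d^{o(1)}$, we even have $m\varepsilon/\sqrt M\le\sqrt{mL}$. By comparing support functions, $\vartheta:=S_T^\top\hat\xi/(\|\xi\|\theta_r)$ satisfies
$$\operatorname{dist}(\vartheta,[-1,1]^T)=o(\sqrt s),\qquad\text{and}\qquad\|\vartheta\|_\infty\le1+o(1)\ \text{ if }s=d^{o(1)}. \tag{5.14}$$

**Step 6: The fast rate.** Let $r<r_*$, so that $\lambda_r\ge(1+c)\sqrt{2L}$. By (5.7), (5.12)–(5.14), and Lemma 5.1(a),
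$$\langle U\hat u,U\hat v\rangle=\langle S_T\hat h+X\hat\beta_{J^c},\,\xi-\hat\xi\rangle\le C\sqrt{smL}\,\|\hat u\|-c\sqrt{mL}\,\|\hat\beta_{J^c}\|_1 .$$
For a lower bound, apply (5.3) with
$$\langle\hat u,\hat v\rangle=\|\hat u\|^2,\qquad\|\hat v\|=o(1),\qquad\|\hat v\|_{\mathcal A}=O(\sqrt s),\qquad\|\hat u\|_{\mathcal A}\le C\sqrt s\,\|\hat u\|+\|\hat\beta_{J^c}\|_1 .$$
Since $L\sqrt s=o(\sqrt{mL})$, this gives
$$\langle U\hat u,U\hat v\rangle\ge m\|\hat u\|^2-C\sqrt{smL}\,\|\hat u\|-o(\sqrt{mL})\,\|\hat\beta_{J^c}\|_1 .$$
The two bounds imply $\|\hat u\|\le C\sqrt{sL/m}$. Theorem 2.2 follows from (5.7). ∎

### 5.3 Proof of Theorem 2.3

For given $\mathcal I$, all minimizers have the same residual $\hat\xi$, and it depends only on $(X_{\mathcal I},y)$. We use the following witness principle. If $|\langle X_j,\hat\xi\rangle|<\Lambda$ for all $j\notin\mathcal I$, then the restricted minimizers satisfy the optimality condition of the full problem. By (5.12), every minimizer of the full problem is then supported in $\mathcal I$.

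*Part 1.* For $j\in J$, let $\hat\xi^{(j)}$ and $\Lambda^{(j)}$ belong to the problem with channel $j$ deleted. The vector $\hat\xi^{(j)}$ is independent of $G_j$. Hence, with high probability,
$$|\langle G_j,\hat\xi^{(j)}\rangle|\le\sqrt{2L}\,\|\hat\xi^{(j)}\|\quad\text{for all }j\in J.$$
If some minimizer uses channel $j$, the witness principle gives $\Lambda^{(j)}\le|\langle X_j,\hat\xi^{(j)}\rangle|$. The estimates (5.13) and (5.14) are uniform in $\mathcal I$, so
$$\lambda_r\le\theta_r+b_j\sqrt{2L}+o(\sqrt L).$$
The claim follows from $(\lambda_r-\theta_r)^2=2\alpha L\,(r-1)/(r+1)$.

*Support claims in parts 2 and 3.* Take $\mathcal I=J$, so that (5.13) holds for every $r>r_0$. Since $\Sigma=I_p$, each column $X_j$ with $j\notin J$ is standard Gaussian, and these columns are independent of $(X_J,y)$.

If $r<r_*$, then with high probability $\max_{j\notin J}|\langle X_j,\hat\xi\rangle|\le\sqrt{2L}\,\|\hat\xi\|<\Lambda$. The witness principle applies.

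In part 3, the pure noise columns are mutually independent. With high probability, one of them has $|\langle X_j,\hat\xi\rangle|\ge(1-o(1))\sqrt{2L}\,\|\hat\xi\|>\Lambda$. No restricted minimizer then satisfies (5.12) for the full problem. This proves part 3.

*The error in part 2.* We now have $\hat\beta=\hat\beta_J$ and
$$\hat\xi=\xi-S_T\hat h-GN\hat\beta .$$
By the equality case of (5.9), both the norm of $PGN\hat\beta$ and its component along $\psi$ equal $\gamma B+o(\sqrt{sL})$. Pythagoras' theorem gives
$$\|PGN\hat\beta-\gamma B\psi\|=o(\sqrt{sL}).$$
By (5.2), $S_T^\top S_T/m-I\to0$ in operator norm. Since $S_T^\top=S_T^\top P$, Lemma 5.1(a) shows that both $S_T^\top GN\hat\beta$ and $S_T^\top\xi$ have norm $o(\sqrt{smL})$. Multiplying the residual identity by $S_T^\top$ and using Theorem 2.2, we obtain
$$\Big\|\hat h+\frac{\rho\,\theta_r}{\sqrt m}\,\vartheta\Big\|=o\big(\sqrt{sL/m}\big). \tag{5.15}$$
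Since $\|\vartheta\|\le(1+o(1))\sqrt s$ by (5.14), this proves (2.1).

Finally, (5.12) can be written as
$$\Lambda R=\langle S_Tz^*,\hat\xi\rangle+\langle U\hat v,\xi\rangle-\|U\hat v\|^2 .$$
With (5.11) and (5.13), this gives $\langle z^*,\vartheta\rangle=\ell+o(\sqrt s)$. Let $\vartheta'$ be the projection of $\vartheta$ onto $[-1,1]^T$. By (5.14),
$$\sum_{k\in T}|z_k^*|\,\big|\operatorname{sign}(z_k^*)-\vartheta_k'\big|=\ell-\langle z^*,\vartheta'\rangle=o(\sqrt s).$$
If $|z_k^*|\ge c/\sqrt s$ for all $k\in T$, then
$$\|\operatorname{sign}(z^*)-\vartheta'\|^2\le2\|\operatorname{sign}(z^*)-\vartheta'\|_1=o(s).$$
Inserting this into (5.15) proves (2.2), and with it equality in (2.1). ∎

### 5.4 Proofs of Proposition 3.2 and Corollary 3.3

*Proof of Proposition 3.2.* We start with a general observation. Let $g'$ be standard Gaussian in dimension $\sqrt{sm}\,d^{\alpha'+o(1)}$, assume without loss of generality that $\delta<\alpha'$, and put $t:=\sqrt{2(\alpha'-\delta)L}$. By (5.4) and Markov's inequality, with high probability,
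$$\langle g',x\rangle\le t\|x\|_1+\|(|g'|-t)_+\|\,\|x\|\le t\|x\|_1+(sm)^{1/4}d^{\delta}\|x\|\quad\text{for all }x.$$
Suppose that, for some constant $c_1>0$,
$$\|x\|_1\le(c_1+o(1))\ell\qquad\text{and}\qquad\langle g',x\rangle\ge(c_1-o(1))\,\ell\sqrt{2\alpha'L}. \tag{5.16}$$
Then $(sm)^{1/4}d^\delta\|x\|\ge c\sqrt{sL}$, so $\|x\|\ge(s/m)^{1/4}d^{-\delta}$ for large $d$.

For part 1, Step 3 gives (5.16) with $x=N\hat\beta_J$, $g'=(g_j)_{j\in J}$, $\alpha'=\alpha$, and $c_1=\sqrt{r_1^2-1}$.

For part 2, the proofs of Lemma 5.1(a) and (b) apply unchanged with $X=S$, because $p\le d$. The vector $g':=(\langle S_k,\psi\rangle)_{k\notin T}$ is standard Gaussian. As in Lemma 5.1(d), at least $\lceil\sqrt{sm}\rceil$ of its entries exceed $(1-o(1))\sqrt{2\alpha'L}$ with high probability.

Add the mass $(r-1)\ell$ to $z^*$, spread evenly over these coordinates. The resulting vector $z'$ is feasible, and $\|z'-z^*\|=o(\varepsilon)$. Hence
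$$\|y-S\tilde z\|^2-\|\xi\|^2\le-2\|\xi\|(r-1)\ell\sqrt{2\alpha'L}+o(m\varepsilon^2).$$
As in Step 2, this gives $\|\tilde z-z^*\|=O(\varepsilon)$, which is the upper bound. Consequently,
$$\|\tilde z_T\|_1=(1+o(1))\ell\qquad\text{and}\qquad\langle\psi,S(\tilde z_T-z^*)\rangle=o(\sqrt{sL}).$$
Expanding the square in the previous inequality now shows that $x=\tilde z_{T^c}$ satisfies (5.16) with $c_1=r-1$. ∎

*Proof of Corollary 3.3.* The choice of $r$ gives $\lambda_r=\kappa\sqrt{2L}$, so $r<r_*$. Fix $r_0<r_-<r<r_+<r_*$.

By (5.12), the minimizers of $(P_{r_\pm\ell})$ have $\ell^1$-norm $r_\pm\ell$ and solve the penalized problem with their multipliers $\Lambda_\pm$ as penalties. By (5.13), with high probability,
$$\Lambda_+<\kappa\rho\sqrt{2mL}<\Lambda_- .$$
A strictly larger penalty cannot produce a minimizer of larger $\ell^1$-norm, as one sees by adding the two optimality inequalities. Every penalized minimizer $\hat\beta$ therefore satisfies $r_-\ell\le\|\hat\beta\|_1\le r_+\ell$.

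It also solves $(P_R)$ with $R=\|\hat\beta\|_1$. Apply Theorems 2.1 and 2.2 with $Q=[r_-,r_+]$, let $r_\pm\to r$, and note that $1-1/r^2=\alpha/\kappa^2$. ∎
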